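# THE OPTIMAL RATE OF BEST-ARM IDENTIFICATION WITH ARBITRARY FEATURES, UP TO THE COST OF COMPARING TWO SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $K$ stochastic systems with known $d$-dimensional features, we study how fast the probability of false selection can decay under dynamic sampling with a fixed budget. We allow any feature matrix, any parameter set with unique best systems, any instance-dependent target rate, and any known payoff model satisfying a mild regularity condition. We show that the optimal complexity $H^*$ satisfies $\sqrt H\le\sqrt{H^*}\le\sqrt H+\sqrt\kappa$, where $H$ is a supremum over priors (a variance ratio under normal noise) and $\kappa$ is the complexity of comparing two systems. Thus $H$ is exact to first order whenever $H/\kappa\to\infty$. For normal noise, bounded features, a known indifference zone, and a convex $\ell_1$-bounded constraint, we construct a LASSO-based policy that is first-order optimal in the corresponding regime. It solves only convex programs, and the remainder in its finite-budget exponent depends on $K$ and $d$ only through $\log(dK)$. Finally, we find the first-order minimax rate in closed form for normal noise, normal features, and $s$-sparse parameters with an indifference zone, when $s\to\infty$, $s\le K$, and $d\ge K^{1+a}$ for a fixed $a>0$.

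## 1 INTRODUCTION

We consider a decision maker who spends $T$ samples on $K$ stochastic systems and then names the one with the highest expected payoff. The payoffs are linked through known features and an unknown parameter, which may be sparse or have a small $\ell_1$ norm. The probability of false selection typically decays exponentially in $T$, and we ask how large the exponent can be made.

The usual approach, going back to Glynn and Juneja (2004), is to maximize the exponent of a static allocation and let a dynamic policy track an estimate of the maximizer. Ahn, Shin, and Zheng (2024) take this approach with the LASSO estimator (Tibshirani 1996). They observe that a regularization parameter that stays positive as $T$ grows can raise the static exponent, and they propose a heuristic for tuning it together with the allocation. They leave open a dynamic policy with guarantees, as well as extensions of their method to non-normal noise and other penalties.

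However, static exponents can be a poor guide to what dynamic policies achieve. In Section 3, the optimized static LASSO exponent exceeds what any policy can guarantee by a factor of order $K$. In a second example, a dynamic policy improves on the worst case of every static policy by a factor of the same order. The right benchmark has to be found before a policy can be designed for it.

Our approach is to separate two tasks. Most of the budget is used to produce a shortlist of $m$ systems, and the remainder is used for a playoff among them. We show that the first task can be solved, in any model, at an exponent within a factor $1+1/m$ of a simple change-of-measure bound. The cost of the second task is proportional to $m$ and does not depend on the features. When the full problem is much harder than comparing two systems, both losses can be made negligible at once.

This gives three results. First, we determine the optimal complexity of dynamic sampling, on the square-root scale, up to the complexity of one pairwise comparison (Theorem 1). This requires no convexity, no condition on the feature matrix, and no normality. Second, for normal noise, bounded features, an indifference zone, and convex $\ell_1$-bounded constraints, we give a tractable LASSO policy with a finite-budget guarantee (Theorem 2). Its exponent is at least $c-\lambda\|\theta_0\|_1$, and in the regime above no policy can improve the intercept $c$ to first order. Third, we evaluate the optimal rate for the type of model simulated by Ahn, Shin, and Zheng (2024). With standard normal features and noise, $s$-sparse parameters, and indifference zone $\delta$, the minimax exponent is
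$$(1+o(1))\,\frac{\delta^2}{2K\left(1-e^{-2s\log(d/s)/K}\right)}$$
when $s\to\infty$, $s\le K$, and $d\ge K^{1+a}$ (Theorem 3).

In the best-arm identification literature, the closest work concerns models without features. Komiyama, Tsuchiya, and Honda (2022) bound the minimax exponent by the value of a one-shot game. They also characterize the exact exponent as a limit of optimization problems over functions of increasingly many variables. They ask whether the one-shot value is achievable and whether a tractable optimal policy exists. Komiyama, Jang, and Honda (2025) achieve half of the one-shot value and give a tractable policy that is optimal up to a universal constant for a standard gap-based complexity. Theorem 1 extends the factor two to arbitrary features and replaces it by $1+o(1)$ when $H/\kappa\to\infty$. Carpentier and Locatelli (2016), Degenne (2023), and Goldberger (2026) show that oracle rates cannot be attained uniformly.

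With features, Yang and Tan (2022) obtain order-optimal exponents for linear models, and Maiti, Xu, and Jamieson (2026) study the benefit of adaptivity for finding a near-best system. Yavas and Tan (2023) treat sparse models under conditions on the design, with known sparsity and minimum signal strength. These results do not identify leading constants. Without features, Hassidim, Kupfer, and Singer (2020) obtain a leading constant that is sharp among elimination algorithms, using screening followed by a small final comparison. That two-stage structure is classical (Nelson et al. 2001). Our contribution is a screening rule that is nearly lossless in every model.

Several ingredients come from other fields. Our information measure is the umlaut information of Girardi et al. (2025), who relate it to list decoding with large lists. Posterior-driven sampling for fixed-sample tests appears in Nitinawarat, Atia, and Veeravalli (2013). Combining online learning with saddle-point designs is familiar from Degenne, Koolen, and Ménard (2019) and Foster et al. (2021), and we take capped exponential weights from Warmuth and Kuzmin (2008). The greedy construction behind Theorem 3 resembles the sparse regression encoder of Venkataramanan, Sarkar, and Tatikonda (2014).

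Section 2 formulates the problem, and Section 3 compares static and dynamic exponents in two examples. Section 4 states the main results, and Section 5 concludes. Proofs are in the appendix.

## 2 PROBLEM FORMULATION

We describe the model in Section 2.1, introduce two measures of difficulty in Section 2.2, and state the objective in Section 2.3. We write $\mathbf e_k$ for the $k$-th unit vector, $\mathbb I\{\cdot\}$ for an indicator, and $\Delta$ for the probability simplex in $\mathbb R^K$. For a vector $\ell$, we set $\operatorname{osc}(\ell):=\max_i\ell_i-\min_i\ell_i$. We use the conventions $0/0=0$ and $\sup\emptyset=0$.

### 2.1 Model Preliminaries

There are $K\ge2$ systems with known features $\mathbf X=(\mathbf x_1,\dots,\mathbf x_K)\in\mathbb R^{d\times K}$. The unknown parameter $\theta_0$ lies in a known set $\Theta\subset\mathbb R^d$. For each $\theta\in\Theta$, we assume that $k\mapsto\mathbf x_k^\top\theta$ has a unique maximizer $b(\theta)$, and we put
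$$\operatorname{gap}(\theta):=\min_{k\ne b(\theta)}(\mathbf x_{b(\theta)}-\mathbf x_k)^\top\theta .$$
Under $\theta$, samples are independent, and those from system $k$ have a known density $f_{\theta,k}$. The leading case is $y_{k,t}=\mathbf x_k^\top\theta_0+\varepsilon_{k,t}$. By *normal noise* we mean this model with $\varepsilon_{k,t}\sim N(0,1)$.

**Assumption 1** For each $k$, the densities $f_{\theta,k}$ are strictly positive with respect to a common $\sigma$-finite measure on $\mathbb R$. For every $\theta\in\Theta$ and $p>1$, we have $\int f_{\theta,k}^{\,p}f_{\theta',k}^{\,1-p}\to1$ as $\theta'\to\theta$ in $\Theta$.

This holds for normal noise and for any noise with a Lipschitz log-density, including Laplace, logistic, and Student noise. It also holds for binary payoffs with a logistic link.

For each budget $T$, a policy $\pi$ samples at most $T$ systems $\pi_1,\pi_2,\dots$ in a non-anticipating, possibly randomized way, and then selects a system $\hat k_T$. Its decay rate at $\theta$ is
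$$\gamma^\pi(\theta):=\liminf_{T\to\infty}-\frac1T\log\mathsf P_\theta\big(\hat k_T\ne b(\theta)\big).$$

### 2.2 Priors and Duels

A *prior* $\rho$ is a finitely supported distribution on $\Theta$. We measure how well one sample separates its atoms by
$$U_k(\rho):=-\log\int\prod_\theta f_{\theta,k}^{\,\rho(\theta)},\qquad U(\rho):=\max_kU_k(\rho).\tag{1}$$
Positivity and Hölder's inequality give $0\le U_k(\rho)<\infty$. Under normal noise, completing the square gives $U_k(\rho)=\frac12\operatorname{Var}_\rho(\mathbf x_k^\top\theta)$.

**Definition 1 (Duel rate)** A *duel* is a rule that names a winner for any pair of systems from $n$ samples of each. A function $\beta:\Theta\to(0,\infty)$ is a *duel rate* if there is a duel in which, under every $\theta$, system $b(\theta)$ loses to each other system with probability at most $e^{-n\beta(\theta)+o(n)}$.

Under normal noise, comparing sample means gives $\beta(\theta)=\operatorname{gap}(\theta)^2/4$. With a common heavy-tailed noise density, a majority vote over paired samples gives a positive duel rate.

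### 2.3 Main Problem

We call $g:\Theta\to\mathbb R$ *attainable* if a single policy satisfies $\gamma^\pi(\theta)\ge g(\theta)$ for all $\theta\in\Theta$. For a target $g:\Theta\to(0,\infty)$, define
$$H^*(g):=\inf\{h>0:\ g/h\text{ is attainable}\},\qquad\kappa(g):=\sup_{\theta\in\Theta}\frac{g(\theta)}{\beta(\theta)}.$$
Thus $H^*(g)$ is the factor by which the budget must be multiplied to meet the target. The quantity $\kappa(g)$ is the corresponding factor, per system, for one duel. Our objective is to determine $H^*(g)$.

**Remark 1** Suppose that the noise is normal, that $\operatorname{gap}(\theta)\ge\delta$ on $\Theta$, and that $g\equiv\delta^2/2$. Then $\kappa(g)\le2$, and we write $V^*:=H^*(g)$. The minimax decay rate is $\delta^2/(2V^*)$, so $V^*$ acts as an effective number of systems.

## 3 IMPACT OF DYNAMIC SAMPLING

Both examples have normal noise and $\Theta=\{\delta\mathbf e_1,\dots,\delta\mathbf e_d\}$. They use Lemma 1 and Theorem 1 of the next section.

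**The optimized static rate can be far too large.** Let $K=d$ and $\mathbf x_k=\mathbf e_k$. Under a static allocation $\alpha$, the LASSO soft-thresholds the $k$-th sample mean at $\lambda/\alpha_k$. For $\theta_0=\delta\mathbf e_j$, take $\lambda=\delta/4$ and $\alpha_j=1/2$, and split the remaining budget equally. A false selection then requires the $j$-th sample mean to be at most $\delta/2$, or another to exceed $\delta(K-1)/2$. Hence the optimized static LASSO rate is at least $\delta^2/16$ at every point of $\Theta$. Yet Lemma 1, with the uniform prior, shows that every policy has rate at most $\delta^2/(2K)$ at some point of $\Theta$. The optimized allocation benefits from knowing the answer.

**The best static guarantee can be far too small.** Now add $d$ systems with features $\mathbf x_{d+k}=-(\mathbf e_1+\dots+\mathbf e_k)$. The parameters $\delta\mathbf e_j$ and $\delta\mathbf e_{j+1}$ give different means only at systems $j$, $j+1$, and $d+j$. For some $j$, a static allocation gives these systems a total share of at most $2/(d-1)$. The optimal test between the two normal laws then limits its worst-case rate to $\delta^2/(4(d-1))$.

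For dynamic policies, consider a prior whose largest atom has mass $p$. If $p>1/3$, the mean of the corresponding system has prior variance $\delta^2p(1-p)$. Otherwise, some cumulative mass lies in $[1/3,2/3]$, and the mean of one added system has prior variance at least $2\delta^2/9$. Theorem 1 gives $V^*\le9$, so the minimax rate is at least $\delta^2/18$ for every $d$.

## 4 MAIN RESULTS

We first characterize the attainable rates. We then construct a tractable policy based on the LASSO, and finally evaluate the optimal rate in a sparse model.

### 4.1 Optimal Decay Rate

Our starting point is a version, in terms of priors, of the change-of-measure bound of Komiyama, Tsuchiya, and Honda (2022).

**Lemma 1** Suppose that Assumption 1 holds and $g:\Theta\to\mathbb R$ is attainable. Then every prior $\rho$ satisfies
$$\min_k\mathsf E_\rho\big[g(\theta)\,\mathbb I\{b(\theta)\ne k\}\big]\le U(\rho).$$

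For a positive target $g$, this suggests the benchmark
$$H(g):=\sup_\rho\frac{\min_k\mathsf E_\rho\big[g(\theta)\,\mathbb I\{b(\theta)\ne k\}\big]}{U(\rho)}.\tag{2}$$
Call $\rho$ *$m$-diffuse* if $\mathsf E_\rho[g(\theta)\mathbb I\{b(\theta)=k\}]\le\mathsf E_\rho[g(\theta)]/(m+1)$ for every $k$. Let $H_m(g)$ be the supremum of $\mathsf E_\rho[g(\theta)]/U(\rho)$ over $m$-diffuse priors. These definitions give
$$H_m(g)\le(1+1/m)H(g).\tag{3}$$
The next lemma shows that diffuse priors are the only obstacle to producing a shortlist of $m$ systems.

**Lemma 2** Under Assumption 1, $H^*(g)\le H_m(g)+m\kappa(g)$ for every integer $m\ge1$. Moreover, $H^*(g)\le H_1(g)$.

Balancing the two terms yields the main theorem.

**Theorem 1** Suppose that Assumption 1 holds. For every feature matrix, every parameter set as in Section 2.1, every target $g:\Theta\to(0,\infty)$, and every duel rate,
$$\sqrt{H(g)}\ \le\ \sqrt{H^*(g)}\ \le\ \sqrt{H(g)}+\sqrt{\kappa(g)}.$$
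In addition, $H^*(g)\le2H(g)$.

Thus $H^*/H\to1$ along any sequence of problems with finite $H$ and $H/\kappa\to\infty$. In the setting of Remark 1, the theorem gives
$$\sqrt V\le\sqrt{V^*}\le\sqrt V+\sqrt2,\qquad V:=\sup_\rho\frac{\delta^2\big(1-\max_k\rho\{b(\theta)=k\}\big)}{\max_k\operatorname{Var}_\rho(\mathbf x_k^\top\theta)}.\tag{4}$$
The error term $\sqrt2$ is the same for all $K$, $d$, $\mathbf X$, and $\Theta$. A problem is hard precisely when some prior leaves the best system uncertain while giving every system's mean a small variance.

The policy behind Lemma 2 keeps exponential weights on parameters, capped so that no candidate for the best system holds more than $1/(m+1)$ of the weight. It converts these weights into a prior $\rho$ and samples the system with the largest $U_k(\rho)$. The cap forces it to keep collecting evidence against challengers even when one system appears to be a clear winner.

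**Remark 2** Consider normal or Bernoulli systems without features, and let $R^{\rm go}$ be the one-shot value of Komiyama, Tsuchiya, and Honda (2022) for the complexity measure $1/g$. Their Theorem 1 states that $1/H^*\le R^{\rm go}$. Taking the reference distributions in their game to be the normalized integrands in (1) gives $R^{\rm go}\le1/H$. Hence $R^{\rm go}$ is achievable up to the factor $(1+\sqrt{\kappa/H})^2$. For normal noise and the standard choice $1/g(\theta)=\sum_{k\ne b(\theta)}(\theta_{b(\theta)}-\theta_k)^{-2}$, we have $\kappa\le4$, while $H^*$ is of order $\log K$ (see Komiyama, Jang, and Honda 2025). The factor therefore tends to one as $K\to\infty$.

### 4.2 Role of the Regularization Parameter and the Proposed Sampling Policy

The policy behind Lemma 2 enumerates parameters. Under convex constraints, the enumeration can be replaced by one LASSO fit per system.

In this subsection, the noise is normal and $\|\mathbf x_k\|_\infty\le1$ for all $k$. Let $\mathcal C$ be a compact convex subset of $\{\theta:\|\theta\|_1\le B\}$, and fix $\delta>0$. Define the convex sets
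$$\Theta_k:=\{\theta\in\mathcal C:(\mathbf x_k-\mathbf x_j)^\top\theta\ge\delta\text{ for all }j\ne k\}.$$
We take $\Theta=\bigcup_k\Theta_k$, assumed nonempty, and write $\mathcal K:=\{k:\Theta_k\ne\emptyset\}$.

**The Benchmark.** For $\lambda\ge0$, let
$$c^*(\lambda):=\sup\{c:\ \theta\mapsto c-\lambda\|\theta\|_1\text{ is attainable}\}.$$
The supremum is over all policies, whether or not they use the LASSO. In particular, $c^*(0)$ is the minimax rate on $\Theta$. A positive $\lambda$ expresses a willingness to give up $\lambda$ units of decay rate per unit of $\ell_1$ norm.

**Proposed Sampling Policy.** Let $\Sigma(\alpha):=\sum_k\alpha_k\mathbf x_k\mathbf x_k^\top$. For a probability vector $q$ on $\mathcal K$, define
$$\Psi(q,\alpha):=\min_{\theta_k\in\Theta_k,\ k\in\mathcal K}\ \sum_kq_k\Big\{\tfrac12(\theta_k-\bar\theta)^\top\Sigma(\alpha)(\theta_k-\bar\theta)+\lambda\|\theta_k\|_1\Big\},\qquad\bar\theta:=\sum_kq_k\theta_k.\tag{5}$$
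Given a shortlist size $m\ge1$ and a budget $T$, set
$$D:=1+B+\lambda,\quad L:=\log(2dK),\quad\omega:=(L^2/T)^{1/6},$$
$$J:=\lceil L/\omega^2\rceil,\quad n:=\Big\lfloor\frac{mT}{(m+1)J}\Big\rfloor,\quad\eta:=\frac{\omega}{3D^2}.$$

**Algorithm 1** Dynamic LASSO policy $\pi(\lambda,m)$

1. Set $S_k=0$ for $k\in\mathcal K$. If $|\mathcal K|\le m$ or $n=0$, go to Step 3.
2. Repeat the following $J$ times.
   - Set $q_k=\min\{1/(m+1),\,Ce^{-\eta S_k}\}$, with $C$ chosen so that $\sum_kq_k=1$.
   - Compute $\alpha\in\operatorname{argmax}_{\alpha\in\Delta}\Psi(q,\alpha)$.
   - Draw indices $i_1,\dots,i_n$ independently from $\alpha$. Redraw them until $\hat\Sigma:=n^{-1}\sum_t\mathbf x_{i_t}\mathbf x_{i_t}^\top$ is within $2\sqrt{L/n}$ of $\Sigma(\alpha)$ in every entry. Then take a sample $y_t$ from each system $i_t$.
   - For each $k\in\mathcal K$, add to $S_k$ the LASSO value
$$\ell_k=\min_{\theta\in\Theta_k}\Big\{\frac1{2n}\sum_{t=1}^n(y_t-\mathbf x_{i_t}^\top\theta)^2+\lambda\|\theta\|_1\Big\}.$$
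3. Shortlist the $\min\{m,|\mathcal K|\}$ systems with the smallest $S_k$. Take $\lfloor T/(m(m+1))\rfloor$ new samples from each, and select the one with the largest new sample mean. Ties and empty samples are resolved arbitrarily.

Redrawing indices uses no payoff samples, and each attempt succeeds with probability at least $1-2d^2e^{-2L}\ge1/2$ by Hoeffding's inequality. This step is Maurey's sparsification. Each batch requires one convex-concave saddle-point problem in at most $K(d+1)$ variables and at most $K$ constrained LASSO fits.

**Theorem 2** In the setting of this subsection, for every $\lambda\ge0$, $m\ge1$, $T\ge1$, and $\theta_0\in\Theta$, Algorithm 1 satisfies
$$\mathsf P_{\theta_0}\big(\hat k_T\ne b(\theta_0)\big)\le(m+1)\exp\Big\{-T\Big[c_m-\lambda\|\theta_0\|_1-16D^2\Big(\frac{\log^2(2dK)}T\Big)^{1/6}\Big]\Big\},$$
where
$$c_m:=\Big(\frac m{m+1}\Big)^2\min\Big\{c^*(\lambda),\frac{\delta^2}{4m^2}\Big\}.$$

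Suppose that $0<c^*(\lambda)\le\delta^2/(4m^2)$, so that the problem is much harder than a duel when $m$ is large. Then the policy attains at least a fraction $1-2/(m+1)$ of the best possible intercept, without knowing or computing $c^*(\lambda)$. The remainder is at most $c^*(\lambda)/m$ once
$$T\ge\big(16mD^2/c^*(\lambda)\big)^6\log^2(2dK).$$
For given $m$, $D$, and $c^*(\lambda)$, this threshold is polylogarithmic in the numbers of systems and features.

The theorem also gives a reason for keeping $\lambda$ fixed as $T$ grows: it is the slope of the guarantee. The proof uses only that the penalty is continuous and convex, with values in $[0,\lambda B]$ on $\mathcal C$. The same result therefore holds for ridge and elastic-net penalties, with the benchmark defined by the same penalty.

### 4.3 Sparse Parameters and Normal Features

Exact sparsity is not a convex constraint, but Theorem 1 still applies. For normal features, the variational problem can be solved to first order.

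**Theorem 3** Let the noise be normal, and let $\mathbf X$ have independent standard normal entries. Let $\Theta$ consist of all $\theta$ with at most $s$ nonzero entries and $\operatorname{gap}(\theta)\ge\delta$. If $s\to\infty$, $s\le K$, and $d\ge K^{1+a}$ for a fixed $a>0$, then
$$\frac{V^*}{K\left(1-e^{-2s\log(d/s)/K}\right)}\to1\quad\text{in probability.}$$

The effective number of systems is about $2s\log(d/s)$ when this quantity is small relative to $K$, and about $K$ when it is large. In between, features reduce the required budget by the fraction $e^{-2s\log(d/s)/K}$.

## 5 CONCLUDING REMARKS

We have reduced the optimal decay rate of dynamic sampling to a variational problem over priors, up to the cost of comparing two systems. Under the convexity and normality assumptions of Section 4.2, a policy built from LASSO fits with a fixed regularization parameter attains the optimum to first order when that cost is negligible.

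Several questions remain. When $H$ and $\kappa$ are comparable, Theorem 1 determines the rate only within a factor of at most two. The supremum in (2) is a nonconvex problem, and we do not claim an efficient policy for exactly sparse models. Our policies use knowledge of the payoff model, and Algorithm 1 also uses $\delta$ and $\mathcal C$. Finally, the constant 16 and the power $1/6$ in Theorem 2 have not been optimized and would need improvement for the bound to be useful at moderate budgets.

## A PROOFS

### A.1 A Shortlist Lemma

Consider $N$ items, each with a label, and suppose that there are at least $m+1$ distinct labels. Let $\mathcal Q$ be the set of distributions on the items that give each label mass at most $1/(m+1)$. For loss vectors $\ell^1,\dots,\ell^J\in\mathbb R^N$ and $\eta>0$, put
$$\Phi_j(q):=\eta\sum_{i\le j}q^\top\ell^i+\sum_aq_a\log(Nq_a),\qquad q^j:=\operatorname*{argmin}_{q\in\mathcal Q}\Phi_{j-1}(q).$$
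Score each label by the smallest total loss among its items, and shortlist the $m$ labels with the smallest scores.

**Lemma 3** If the label of item $a$ is not shortlisted, then
$$\sum_j\ell^j_a\ \ge\ \sum_j(q^j)^\top\ell^j-\frac{\log N}\eta-\frac\eta8\sum_j\operatorname{osc}(\ell^j)^2.$$

*Proof.* Up to a constant, $\Phi_{j-1}(q)$ is the Kullback-Leibler divergence of $q$ from a fixed distribution. The Pythagorean inequality for information projections (Cover and Thomas 2006, Theorem 11.6.1) gives $\Phi_{j-1}(q)\ge\Phi_{j-1}(q^j)+\mathrm{KL}(q\|q^j)$ for $q\in\mathcal Q$. The Gibbs variational formula and Hoeffding's lemma then give
$$\min_{\mathcal Q}\Phi_j-\min_{\mathcal Q}\Phi_{j-1}\ge-\log\sum_{a'}q^j_{a'}e^{-\eta\ell^j_{a'}}\ge\eta(q^j)^\top\ell^j-\frac{\eta^2}8\operatorname{osc}(\ell^j)^2.$$
Sum over $j$ and use $\Phi_0\ge0$. Let $q$ be uniform on $a$ and the best item of each shortlisted label. Then $q\in\mathcal Q$, and none of these items has a larger total loss than $a$. Hence $\min_{\mathcal Q}\Phi_J\le\eta\sum_j\ell_a^j+\log N$. ∎

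### A.2 Proofs for Section 4.1

For a prior $\rho$, define the probability density $\bar f_{\rho,k}:=e^{U_k(\rho)}\prod_\theta f_{\theta,k}^{\rho(\theta)}$. Both lemmas rest on the identity
$$\sum_\theta\rho(\theta)\log\frac{\bar f_{\rho,k}(y)}{f_{\theta,k}(y)}=U_k(\rho)\quad\text{for every }y.\tag{6}$$

*Proof of Lemma 1.* Take a policy that attains $g$. Let $\mathsf Q$ be the law of its trajectory when system $k$ has density $\bar f_{\rho,k}$, and put $\Lambda_\theta:=\log(d\mathsf Q/d\mathsf P_\theta)$. By (6),
$$\sum_\theta\rho(\theta)\Lambda_\theta=\sum_tU_{\pi_t}(\rho)\le TU(\rho).$$
Fix $\tau>0$. For each atom $\theta$, we have $\mathsf Q(\Lambda_\theta<-\tau T)\le e^{-\tau T}$ and
$$\mathsf Q\big(\hat k_T\ne b(\theta),\ \Lambda_\theta<T(g(\theta)-\tau)\big)\le e^{T(g(\theta)-\tau)}\,\mathsf P_\theta\big(\hat k_T\ne b(\theta)\big)\to0.$$
There are finitely many atoms. Thus, with $\mathsf Q$-probability tending to one, all of them satisfy $\Lambda_\theta\ge T(g(\theta)\mathbb I\{b(\theta)\ne\hat k_T\}-\tau)$. Average over $\rho$ on this event and let $\tau\downarrow0$. ∎

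*Proof of Lemma 2.* Assume $H_m(g)<\infty$, and fix $h>h'>H_m(g)$. In Steps 1–3, we restrict the parameter to a finite set $\Theta'\subset\Theta$. Its elements are the items of Lemma 3, and $b(\theta)$ is the label of $\theta$. If there are at most $m$ labels, shortlist all of them and go to Step 3.

*Step 1: Quantization.* For $q\in\mathcal Q$, set
$$W_q:=\sum_\theta\frac{q(\theta)}{g(\theta)},\qquad\rho_q(\theta):=\frac{q(\theta)}{W_q\,g(\theta)}.$$
The prior $\rho_q$ is $m$-diffuse and $\mathsf E_{\rho_q}[g]=1/W_q$. Hence $W_qU(\rho_q)\ge1/H_m(g)$.

Take a refining sequence of finite partitions that generates the Borel sets of $\mathbb R$, and omit null cells for each system. Let $P_{\theta,k}$ be the law with density $f_{\theta,k}$. The sums $\sum_A\prod_\theta P_{\theta,k}(A)^{\rho(\theta)}$ over cells $A$ decrease along the sequence, by Hölder's inequality. They converge to $e^{-U_k(\rho)}$ by martingale convergence and bounded convergence, applied to densities with respect to $\sum_{\theta\in\Theta'}P_{\theta,k}$.

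The sums and their limit are positive and continuous in $\rho$ on the closed simplex. By Dini's theorem, the convergence is uniform, and so is that of the logarithms. Since $W_q$ is bounded, we can fix a partition for which the quantized model satisfies
$$W_qU(\rho_q)\ge1/h'\quad\text{for all }q\in\mathcal Q.\tag{7}$$
In Step 2, $f$, $\bar f$, and $U$ refer to this quantized model.

*Step 2: Shortlist.* Run Lemma 3 for $T_1$ rounds with $\eta=T_1^{-1/2}$. In round $t$, let $\rho=\rho_{q^t}$, sample a system $k$ maximizing $U_k(\rho)$, and observe the cell $y$ of the payoff. Set
$$\ell^t(\theta):=\frac1{g(\theta)}\log\frac{\bar f_{\rho,k}(y)}{f_{\theta,k}(y)}.$$
By (6) and (7), $(q^t)^\top\ell^t=W_{q^t}U(\rho)\ge1/h'$, whatever the observation. The losses are uniformly bounded because the finitely many cell probabilities are positive. The last two terms in Lemma 3 are therefore $O(\sqrt{T_1})$.

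For large $T_1$, omitting $b(\theta)$ from the shortlist thus forces $\sum_t\ell^t(\theta)\ge T_1/h$. Under $\mathsf P_\theta$, the variable $\exp\{g(\theta)\sum_t\ell^t(\theta)\}$ is a product of conditional likelihood ratios and has mean one. By Markov's inequality, the omission probability is at most $e^{-T_1g(\theta)/h}$.

*Step 3: Playoff.* Suppose $\kappa=\kappa(g)<\infty$, and put $\bar h:=h+m\kappa$. Take $T_1=\lfloor Th/\bar h\rfloor$, and give each shortlisted system $\lfloor T\kappa/\bar h\rfloor$ new samples. Select the system that wins all its duels, or any system if there is none. Since $\kappa\beta\ge g$, a union bound shows that $g/\bar h$ is attained on $\Theta'$. If $m=1$, no playoff is needed, and we may instead take $T_1=T$ and $\bar h=h$.

*Step 4: General parameter sets.* Choose $\theta^1,\theta^2,\dots$ so that the points $(\theta^i,g(\theta^i))$ are dense in the graph of $g$. This is possible because every subset of $\mathbb R^{d+1}$ is separable. By Steps 1–3, there are policies $\pi^N$ and increasing budgets $T^{(N)}$ such that $\pi^N$ errs at $\theta^i$ with probability at most $\exp\{-T(g(\theta^i)/\bar h-1/N)\}$ for all $i\le N$ and $T\ge T^{(N)}$. Let $\pi$ use $\pi^N$ when $T^{(N)}\le T<T^{(N+1)}$. Then $\gamma^\pi(\theta^i)\ge g(\theta^i)/\bar h$ for every $i$.

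Fix $\theta\in\Theta$ and $p>1$. If $\theta^i$ is close enough to $\theta$, then $b(\theta^i)=b(\theta)$. Hölder's inequality and successive conditioning give
$$\mathsf P_\theta\big(\hat k_T\ne b(\theta)\big)\le\mathsf P_{\theta^i}\big(\hat k_T\ne b(\theta^i)\big)^{1-1/p}\Big(\max_k\int f_{\theta,k}^{\,p}f_{\theta^i,k}^{\,1-p}\Big)^{T/p}.$$
Take decay rates, let $(\theta^i,g(\theta^i))\to(\theta,g(\theta))$, and then let $p\to\infty$. Assumption 1 yields $\gamma^\pi(\theta)\ge g(\theta)/\bar h$. Finally, let $h\downarrow H_m(g)$. ∎

*Proof of Theorem 1.* Lemma 1, applied to $g/h$, gives $H\le H^*$. Lemma 2 and (3) give $H^*\le2H$. This settles the cases $H\in\{0,\infty\}$ and $\kappa=\infty$. Otherwise, take $m=\lceil\sqrt{H/\kappa}\rceil$ to obtain
$$H^*\le H+H/m+m\kappa\le H+2\sqrt{H\kappa}+\kappa.\qquad∎$$

### A.3 Proof of Theorem 2

Since $\Theta$ is nonempty, $\delta\le2B$, and hence $c_m\le D^2$. The bound is therefore trivial if $\omega\ge1/16$. Assume $\omega<1/16$. Using $T=L^2/\omega^6$ and $L>1$, we get
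$$L/\omega^2\le J\le2L/\omega^2\le\omega T,\qquad n\ge L/(8\omega^4),\qquad\sqrt{L/n}\le3\omega^2.\tag{8}$$
If $|\mathcal K|\le m$, the best system is always shortlisted, and only the playoff bound in Step 5 is needed. Otherwise, the weights in Algorithm 1 are those of Lemma 3 with one item per label, by the optimality conditions for $\Phi_{j-1}$. Put $\Gamma:=\frac m{m+1}c^*(\lambda)\ge0$.

*Step 1: Value of the design.* Fix $q\in\mathcal Q$ and $\theta_k\in\Theta_k$, and let $\rho$ put mass $q_k$ on $\theta_k$. Apply Lemma 1 to any attainable target $c-\lambda\|\theta\|_1$ with $c\ge0$. Since $q_k\le1/(m+1)$, it gives
$$\frac m{m+1}c\le U(\rho)+\lambda\sum_kq_k\|\theta_k\|_1.$$
The right-hand side is the maximum over $\alpha$ of the objective in (5). That objective is continuous, linear in $\alpha$, and jointly convex in $(\theta_k)$, and both domains are compact and convex. The minimax theorem yields
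$$\Gamma\le\max_\alpha\Psi(q,\alpha)\le B^2/2+\lambda B\le D^2.\tag{9}$$

*Step 2: Weighted loss in a batch.* Let $M_j(\theta)$ be the least-squares term in batch $j$, and let $\tilde\theta$ minimize it over $\mathcal C$, with value $M_j^*$. First-order optimality gives
$$M_j(\theta)-M_j^*\ge\tfrac12(\theta-\tilde\theta)^\top\hat\Sigma(\theta-\tilde\theta)\quad\text{for }\theta\in\mathcal C.$$
Apply this to the LASSO minimizers $\hat\theta_k\in\Theta_k$ and average with the weights $q^j$. Replacing $\tilde\theta$ by the weighted mean $\bar\theta$ can only decrease the average of the quadratic forms. The result is $\frac12(\sum_kq^j_k\hat\theta_k^\top\hat\Sigma\hat\theta_k-\bar\theta^\top\hat\Sigma\bar\theta)$. Replacing $\hat\Sigma$ by $\Sigma(\alpha)$ changes this by at most $2B^2\sqrt{L/n}\le D^2\omega$. By (9), for every realization of the batch,
$$(q^j)^\top\ell^j-M_j^*\ge\Gamma-D^2\omega.\tag{10}$$

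*Step 3: Error terms in Lemma 3.* Let $\mathbf A_j\in\mathbb R^{n\times d}$ be the design of batch $j$, and let $\mathbf z_j$ be its noise vector. Conditionally on the past and $\mathbf A_j$, we have $\mathbf z_j\sim N(0,\mathbf I_n)$. All expectations in Steps 3 and 4 are conditional in this sense.

Put $Z_j:=\|\mathbf A_j^\top\mathbf z_j\|_\infty/n$. Expanding $M_j(\theta)=\|\mathbf z_j-\mathbf A_j(\theta-\theta_0)\|_2^2/(2n)$ gives
$$\operatorname{osc}(\ell^j)\le2B^2+2BZ_j+\lambda B\le2D^2+2DZ_j.$$
Each coordinate of $\mathbf A_j^\top\mathbf z_j/\sqrt n$ is centered normal with variance at most one, so $\mathsf E\,e^{nZ_j^2/4}\le\sqrt2\,d\le e^L$. By successive conditioning and Markov's inequality, outside an event $\mathcal E$ of probability at most $e^{-nJD^2}$,
$$\frac1J\sum_jZ_j^2\le\frac{4L}n+4D^2\le8D^2.$$
Outside $\mathcal E$, we thus have $\sum_j\operatorname{osc}(\ell^j)^2\le72JD^4$. The two error terms in Lemma 3 then total at most $L/\eta+9\eta JD^4\le6JD^2\omega$.

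Let $F_j:=n(M_j(\theta_0)-M_j^*)$. Because $\theta_0\in\Theta_{b(\theta_0)}$, we have $\ell^j_{b(\theta_0)}-M_j^*\le F_j/n+\lambda\|\theta_0\|_1$. By Lemma 3 and (10), if $b(\theta_0)$ is not shortlisted and $\mathcal E$ does not occur, then
$$\sum_jF_j\ge nJx,\qquad x:=\Gamma-\lambda\|\theta_0\|_1-7D^2\omega.\tag{11}$$

*Step 4: Tail of $\sum_jF_j$.* Dropping the index $j$, we have
$$F(\mathbf z)=\max_{\mathbf v\in\mathbf A(\mathcal C-\theta_0)}\{\mathbf z^\top\mathbf v-\|\mathbf v\|_2^2/2\}.$$
The maximizer $\mathbf v$ is the projection of $\mathbf z$ onto a compact convex set containing the origin. Hence $\nabla F=\mathbf v$ and $\mathbf z^\top\mathbf v\ge\|\mathbf v\|_2^2$, so $\|\nabla F\|_2^2\le2F$. It follows that $G:=\sqrt{2F}$ is 1-Lipschitz. Also,
$$(\mathsf EG)^2\le2\mathsf EF\le2B\,\mathsf E\|\mathbf A^\top\mathbf z\|_\infty\le2B\sqrt{2nL}.$$
Gaussian concentration (Boucheron, Lugosi, and Massart 2013, Theorem 5.5) states that $\mathsf Ee^{u(G-\mathsf EG)}\le e^{u^2/2}$ for all real $u$. Integrating over $u\sim N(0,1-\omega)$ gives $\mathsf Ee^{(1-\omega)(G-\mathsf EG)^2/2}\le\omega^{-1/2}$. Since $G^2\le(G-\mathsf EG)^2/(1-\omega)+(\mathsf EG)^2/\omega$, (8) yields
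$$\log\mathsf Ee^{(1-\omega)^2F}\le\frac12\log\frac1\omega+\frac{B\sqrt{2nL}}\omega\le\frac{2D\sqrt{nL}}\omega\le6Dn\omega.$$
Since $x\le D^2$, successive conditioning and Markov's inequality bound the probability of (11) by
$$\exp\{-nJ[(1-\omega)^2x-6D\omega]\}\le e^{-nJx'},\qquad x':=x-8D^2\omega.$$

*Step 5: Conclusion.* Since $x'\le D^2$, the best system misses the shortlist with probability at most $2e^{-nJx'}$. If $x'<0$, the theorem is trivial because $c_m\le\Gamma$. Otherwise, $nJ\ge mT/(m+1)-\omega T$ gives
$$nJx'\ge T\Big[\frac m{m+1}\Gamma-\lambda\|\theta_0\|_1-16D^2\omega\Big]\ge T\big[c_m-\lambda\|\theta_0\|_1-16D^2\omega\big].$$
With $n_0:=\lfloor T/(m(m+1))\rfloor$, a shortlisted best system loses the playoff with probability at most $(m-1)e^{-n_0\delta^2/4}$. Finally,
$$\frac{n_0\delta^2}4\ge\frac{T\delta^2}{4(m+1)^2}-D^2\ge T(c_m-D^2\omega).$$
Adding the two probabilities proves the theorem. ∎

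### A.4 Proof of Theorem 3

Put $R:=s\log(d/s)/K$ and $h:=1-e^{-2R}$. Since $\log(d/s)\ge a\log K$, both $s$ and $\log K$ are $o(KR)$, and $Kh/\log K\to\infty$. By concavity, $1-e^{-2cR}\le ch$ for $c\ge1$, and the reverse inequality holds for $0\le c\le1$. We regard each feature as a vector in $\mathbb R^K$, namely a row of $\mathbf X$. Fix $\tau\in(0,1/2)$.

**Upper bound.** Fix an even integer $r\ge2$, and let $c:=(1-\tau)^{-2}$. We claim that, with probability tending to one,
$$\sum_{k\in A}P_{kk}\le rch\tag{12}$$
for every set $A$ of $r$ systems and every orthogonal projection $P$ onto the span of at most $rs$ features.

If $rs>\tau K/2$, then $R\ge\tau a\log K/(2r)$. Thus $ch\ge1$ for large $K$, and (12) is trivial. Otherwise, it suffices to consider exactly $rs$ features, whose span is a uniformly random subspace. The determinant $\det(\mathbf I-P_{AA})$ then has Wilks' distribution. That is, it is distributed as a product of independent $\mathrm{Beta}(a_i,rs/2)$ variables $Y_i$, where $a_i=(K-rs-i+1)/2$ for $i=1,\dots,r$ (Anderson 2003, Section 8.4).

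Let $u:=(1-\tau)K/2$. For large $K$, we have $a_i-u\ge\tau K/8$, and hence
$$\mathsf EY_i^{-u}=\prod_{j=0}^{rs/2-1}\frac{a_i+j}{a_i-u+j}\le(4/\tau)^{rs/2}.$$
Markov's inequality gives
$$\mathsf P\big(\det(\mathbf I-P_{AA})\le e^{-2rcR}\big)\le(4/\tau)^{r^2s/2}e^{-rKR/(1-\tau)}.$$
There are at most $K^r(ed/s)^{rs}=e^{(1+o(1))rKR}$ choices of systems and features, so the union bound tends to zero. Outside these events, the arithmetic-geometric mean inequality gives $1-r^{-1}\operatorname{tr}P_{AA}\ge e^{-2cR}$. This proves (12).

Assume (12), and let $\rho$ be $r^3$-diffuse. Draw $r$ independent parameters from $\rho$, with mean vectors $\mu^1,\dots,\mu^r\in\mathbb R^K$ and best systems $k_1,\dots,k_r$. Let $\bar\mu$ be the average of the mean vectors. With probability at least $1-1/r$, the best systems are distinct, and then
$$\sum_i(\mu^i-\bar\mu)_{k_i}=\frac1r\sum_{i,j}(\mu^j_{k_j}-\mu^j_{k_i})\ge(r-1)\delta.$$
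All the vectors $\mu^i-\bar\mu$ lie in one span of at most $rs$ features, so $(\mu^i-\bar\mu)_{k_i}\le\|\mu^i-\bar\mu\|_2\sqrt{P_{k_ik_i}}$. By Cauchy-Schwarz and (12), on this event,
$$(r-1)^2\delta^2\le rch\sum_i\|\mu^i-\bar\mu\|_2^2.$$
The last sum has expectation $(r-1)\sum_k\operatorname{Var}_\rho(\mathbf x_k^\top\theta)\le2(r-1)KU(\rho)$. Therefore $H_{r^3}(g)\le cKh/(1-1/r)^2$, and Lemma 2 gives
$$V^*\le\frac{cKh}{(1-1/r)^2}+2r^3.$$
Since $Kh\to\infty$, taking $r$ large and $\tau$ small proves the upper bound.

**Lower bound.** We construct a prior for (4). Form $N:=\lceil\log^4K\rceil$ disjoint groups of features, each consisting of $s$ blocks of size
$$n:=\big\lfloor\min\{d/(Ns),\,e^{K/\sqrt s}\}\big\rfloor.$$
Then $n\to\infty$ and $\log n=o(K)$. Moreover, $R':=s\log n/K=(1+o(1))\min\{R,\sqrt s\}$, so $1-e^{-2R'}=(1+o(1))h$.

Fix a system $k$ and a group. Start from the residual $\mathbf e_k$. In step $i=1,\dots,s$, choose the feature in block $i$ with the largest squared cosine $\xi_i$ with the current residual, and subtract the residual's projection on that feature. The final residual has squared norm $\prod_i(1-\xi_i)$. Hence the projection $P$ onto the chosen features satisfies $P_{kk}\ge1-e^{-\sum_i\xi_i}$.

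By rotation invariance, each $\xi_i$ is distributed as the maximum of $n$ independent copies of $z_1^2/\|\mathbf z\|_2^2$, where $\mathbf z\sim N(0,\mathbf I_K)$. For $x:=2(1-\tau)\log n/K=o(1)$,
$$\mathsf P\big(z_1^2\ge x\|\mathbf z\|_2^2\big)\ge\mathsf P(\chi^2_{K-1}\le K)\,\mathsf P\Big(z_1^2\ge\frac{xK}{1-x}\Big)=n^{-(1-\tau)+o(1)}.$$
Thus $\mathsf P(\xi_i<x)\to0$. By Markov's inequality, with probability tending to one, at least $(1-\tau)s$ steps have $\xi_i\ge x$. For large $K$, this implies
$$P_{kk}\ge1-e^{-2(1-\tau)^2R'}\ge h_\tau:=(1-\tau)^3h.$$

The vector $\mathbf v:=P\mathbf e_k/P_{kk}$ is a combination of $s$ features, with $v_k=1$ and $\|\mathbf v\|_2^2=1/P_{kk}$. The construction commutes with rotations fixing $\mathbf e_k$. We may therefore write
$$\mathbf v=\mathbf e_k+\sqrt{1/P_{kk}-1}\ \mathbf w,$$
where $\mathbf w$ is uniform on the unit sphere of $\mathbf e_k^\perp$; if $P_{kk}=1$, we draw $\mathbf w$ independently.

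Call the system-group pair *good* if $P_{kk}\ge h_\tau$ and $\max_iw_i^2\le8\log K/K$. The spherical tail bound $\mathsf P(|w_i|>t)\le2e^{-(K-1)t^2/2}$ shows that each pair is good with probability $1-o(1)$. Hence the fraction of good pairs tends to one in probability.

For a good pair and $i\ne k$, we have $|v_i|\le\zeta:=\sqrt{8\log K/(Kh_\tau)}=o(1)$. Thus $\delta\mathbf v/(1-\zeta)$ is the mean vector of a parameter in $\Theta$ with best system $k$. Let $\rho$ be uniform over these parameters, one for each good pair. Under $\rho$, each system is best with probability at most $(1+o(1))/K$.

It remains to bound the variances. For a system $i$ and a group $j$, let $Y_{ij}$ be the sum over $k\ne i$ of $\min\{w_i^2,8\log K/K\}$, where $\mathbf w$ belongs to the pair $(k,j)$. These variables lie in $[0,8\log K]$, have mean at most one, and are independent across groups. By Hoeffding's inequality,
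$$\mathsf P\Big(\max_i\frac1N\sum_jY_{ij}>1+\tau\Big)\le K\exp\Big\{-\frac{N\tau^2}{32\log^2K}\Big\}\to0.$$
Bounding variances by second moments, we obtain, with probability tending to one,
$$\max_i\operatorname{Var}_\rho(\mathbf x_i^\top\theta)\le(1+o(1))\frac{\delta^2}K\Big[1+(1+\tau)\Big(\frac1{h_\tau}-1\Big)\Big]\le(1+o(1))\frac{(1+\tau)\delta^2}{Kh_\tau}.$$
By (4), $V^*\ge(1-o(1))(1-\tau)^3Kh/(1+\tau)$. Since $\tau$ is arbitrary, the theorem follows. ∎
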